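# Compositional Methods Are No Cheaper than Sampling for SHAP Values in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHAP values of a deep network can be estimated by evaluating it many times, or by propagating quantities between its layers, as Deep SHAP does. The second approach promises all $M$ attributions in a few passes, and so raises the question of whether some propagation rule can guarantee accuracy at that price. We show that none can. We define a class of *compositional methods* in which each layer performs unlimited computation on its own weights, and only the bits exchanged between layers are charged. We then prove that every Boolean circuit has an equivalent ReLU network, of size polynomial in the circuit size and $k$, on which any compositional method using $k$ bits per neuron can be simulated with $O(k)$ model evaluations. The network is drawn at random and the simulation is in distribution. It follows that, on polynomial-size networks with binary activations, the worst-case cost of SHAP values with Euclidean error $\varepsilon$ is $\Theta(M/\varepsilon^2)$ bits per neuron, for $\varepsilon$ between $2^{-M/10}$ and a small constant. Plain sampling attains this cost. For unrestricted algorithms we give a conditional counterpart: under the randomized Strong Exponential Time Hypothesis, a small constant $\ell_1$ error requires the time of $M^{1-o(1)}$ forward passes in the worst case.

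## 1 Introduction

Back-propagation returns all $M$ partial derivatives of a network for the price of a few evaluations [4]. A similar procedure for SHAP values would make them affordable for inputs of any size. Lundberg and Lee [12] asked whether the layered structure of a network can be used to beat model-agnostic estimation, and proposed Deep SHAP as a heuristic answer. Other propagation schemes have followed [1, 8].

Existing results leave their question open. Shapley values do not obey a chain rule [1], but this says nothing about approximate, randomized or multi-pass rules. Exact SHAP values are #P-hard to compute [18], although verification techniques can bound them [6], but approximation by sampling takes only polynomially many evaluations [11, 14]. Lower bounds on the number of evaluations, such as those of [17] for exact values, do not constrain methods that look inside the model.

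We answer the question in the worst case, for all propagation rules at once:

1. We treat an explanation method as a conversation between the layers of a network. This defines the class of *compositional methods* (Section 2), which contains Deep SHAP, DeepLIFT, layer-wise relevance propagation, integrated gradients, moment propagation and Kernel SHAP.

2. We show that every Boolean circuit has an implementation, with polynomial overhead, on which compositional methods up to a given cost learn no more than model-agnostic methods of comparable cost (Section 3). This holds for any explanation task and needs no complexity assumption.

3. We determine, up to a constant factor, the worst-case compositional cost of SHAP values on networks with binary activations, and find that sampling is optimal. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we also show that no algorithm of any kind guarantees small $\ell_1$ error in the time of a few passes (Section 4).

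Our hard networks are constructed for the purpose. The results limit what a method can guarantee, and do not predict its accuracy on a particular trained network.

## 2 Compositional Explanation Methods

We consider ReLU networks $f=F_L\circ\dots\circ F_1$ with layers $F_l(h)=\max(W_lh+c_l,0)$ and one output. The input to be explained is $(1,\dots,1)$ and the reference is $(0,\dots,0)$, so a set of present features is a *mask* $x\in\{0,1\}^M$. Writing $|x|$ for the number of ones, the SHAP vector is

$$
\phi(f)=\sum_{x}a(x)f(x),\qquad
a_i(x)=\binom{M}{|x|}^{-1}\cdot\begin{cases}1/|x|&x_i=1,\\-1/(M-|x|)&x_i=0.\end{cases}\tag{1}
$$

Lower bounds in this setting also apply to SHAP with a general background distribution, of which a single reference is a special case.

A network is *binary* if each of its neurons takes a value in $\{0,1\}$ on every mask. All our hard networks are binary and have small integer weights, so their difficulty does not come from numerical precision.

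**Definition 1.** A **compositional method** is a protocol with one party for each layer. Party $l$ knows $(W_l,c_l)$, the sizes of all layers, and a shared random string. The parties write bits on a common board, in an order determined by the board and the random string. At the end, party 1 computes the explanation. Local computation is unrestricted. On networks with $\nu$ neurons, the method has **cost** $k$ if it writes at most $k\nu$ bits.

A forward or backward pass with $B$-bit numbers costs $B$. Some limit on precision is necessary, since one real number could encode a whole weight matrix. The definition is otherwise generous. For example, each party may compute the exact SHAP values of its layer for free.

### 2.1 Deep SHAP, DeepLIFT and Relevance Propagation

These methods [2, 12, 15] send activations forward and multipliers or relevances backward. Each layer computes its message from its own weights and the messages it has received. Their cost is $O(B)$, whichever local rule is used. Averaging over $T$ references [8] costs $O(TB)$.

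### 2.2 Gradient Methods

Integrated gradients [16] with $T$ steps costs $O(TB)$. So does any method that evaluates $T$ gradients, even at adaptively chosen real inputs.

### 2.3 Moment Propagation

Deep Approximate Shapley Propagation [1] passes a mean and a variance per neuron, for each feature and each of $T$ coalition sizes. It costs $O(TMB)$. Cumulant propagation [20] is also compositional, with a cost that grows with the number of cumulants tracked.

### 2.4 Model-Agnostic Methods

Kernel SHAP and Shapley sampling see only the values of $f$ on masks. The parties obtain such a value by writing down their activations in turn. On a binary network, a model-agnostic method with $k$ evaluations is therefore a compositional method of cost $k$.

## 3 Model Evaluations Can Simulate Compositional Methods

Section 2.4 shows that compositional methods are at least as strong as model-agnostic ones. Our main theorem is a worst-case converse.

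**Theorem 1 (Simulation).** *There is an absolute constant $c_1$ with the following property. Let $f:\{0,1\}^M\to\{0,1\}$, $M\ge2$, be computed by a circuit of two-input gates with $S$ nodes, inputs included, and depth $d$. Let $K\ge1$, $0<\delta\le1/2$ and $\Lambda=\log(SK/\delta)$. There is a random binary network $\mathcal N_f$, with $(SK/\delta)^{O(1)}$ neurons and $O(\Lambda(d+\Lambda))$ layers, such that:*

1. *$\mathcal N_f$ always agrees with $f$ on every mask.*
2. *For every compositional method of cost $k\in[1,K]$, there is a model-agnostic method with at most $c_1k$ evaluations whose output on $f$ is within total variation distance $\delta$ of the compositional method's output on $\mathcal N_f$.*

*The layer sizes and the model-agnostic method depend on the circuit only through its wiring, and not on the functions computed by its gates.*

The theorem does not mention SHAP. It converts any lower bound on model evaluations, witnessed by small circuits with a common wiring, into a lower bound for compositional methods.

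The proof, given in the Supplementary Material, has two steps. First, we store the circuit in lookup tables. The tables release intermediate results only in encrypted form, and only to a reader who has committed to a single mask. Decrypting one output takes about as many lookups as a complete evaluation. Second, we split each bit of the tables between two adjacent layers, as the inner product of two long vectors. A conversation between the layers can then be imitated by reading few table bits.

Both steps build on ideas from other areas. The first combines hash trees [13] with garbled circuits [21], in the spirit of obfuscation from hardware tokens [10]. The second is query-to-communication lifting [7, 9]. The closest earlier notion we know is obfuscation with leaky hardware [5], which protects a program divided among components that leak separately. Here we need an unconditional statement in which the permitted communication is many times that of a full evaluation, and is converted into evaluations with only a constant loss.

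## 4 The Cost of SHAP Values

We say that a method has *error $\varepsilon$* on a class of networks, in a given norm, if on every network of the class its output $\hat\phi$ satisfies $\|\hat\phi-\phi(f)\|\le\varepsilon$ with probability at least $2/3$.

### 4.1 Model-Agnostic Estimation

We first recall what sampling achieves. For $0<|x|=\ell<M$, Equation 1 gives

$$
\|a(x)\|_2^2=\binom M\ell^{-2}\Big(\frac1\ell+\frac1{M-\ell}\Big).\tag{2}
$$

Hence $A=\sum_x\|a(x)\|_2\le6\sqrt M$. Draw $x$ with probability $\|a(x)\|_2/A$, essentially the distribution used by Li and Yu [11]. If $|f|\le1$, then $Af(x)a(x)/\|a(x)\|_2$ is an unbiased estimate of $\phi(f)$ with norm at most $A$. Averaging $\lceil108M/\varepsilon^2\rceil$ draws gives Euclidean error $\varepsilon$.

If $f$ is Boolean, monotone and not constant, then $\phi_i$ is the probability that feature $i$ switches the output on when features are added in random order. Binary search finds that feature in $O(\log M)$ evaluations. The empirical distribution of $O(M/\varepsilon^2)$ such features has $\ell_1$ error $\varepsilon$.

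### 4.2 Compositional Estimation

No propagation rule improves on the first of these estimators by more than a constant factor.

**Theorem 2 (Sampling is optimal).** *There are constants $C,\varepsilon_0>0$ such that the following holds whenever $2^{-M/10}\le\varepsilon\le\varepsilon_0$. Consider the binary networks with $M$ inputs, at most $(M/\varepsilon)^C$ neurons and at most $C\log^3(M/\varepsilon)$ layers. The least cost of a compositional method with Euclidean error $\varepsilon$ on this class is*

$$
\Theta(M/\varepsilon^2).
$$

With $B$-bit arithmetic, $\Omega(M/(B\varepsilon^2))$ passes are therefore necessary. Even at a fixed error, the number of passes must grow linearly with the number of features.

Merging a few neighboring layers does not remove the obstacle. If there is a party for every window of $t$ consecutive layers, the lower bound becomes $\Omega(M/(t\varepsilon^2))$, on networks $O(t)$ times larger.

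The exponent $C$ that our proof gives is large. If error is measured in the $\ell_1$ norm, a linear lower bound already holds for small networks.

**Theorem 3 (Small networks).** *For all large $M$, there is a class of binary networks with $O(M)$ neurons and $O(\log M)$ layers, all computing monotone functions, on which every compositional method with $\ell_1$ error $1/50$ has cost $\Omega(M)$.*

The SHAP values of these networks are nonnegative and sum to one, so the tolerance is two percent of the total attribution. Up to a constant, the required cost is that of writing every weight matrix on the board.

### 4.3 Unrestricted Estimation

Theorems 1–3 bound communication between layers. They do not bound the running time of an algorithm that examines all weights together, and for that we need a complexity assumption. Randomized SETH states that for each $\eta>0$ there is an $r$ such that $r$-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{(1-\eta)n})$.

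Let $E$ be the total number of inputs, neurons and nonzero weights of a network given in sparse form. A forward pass takes time $O(E)$.

**Theorem 4 (No cheap SHAP values).** *Assume randomized SETH and let $\eta>0$. No randomized algorithm with running time $O(EM^{1-\eta})$ has $\ell_1$ error $1/2000$ on all binary networks that compute monotone functions.*

Section 4.1 solves this problem in time $O(EM\log M)$ without inspecting the weights. The exponent of $M$ is thus tight. The proof adapts the worst-case to average-case reduction of Ball et al. [3].

## 5 Conclusion

The analogy between multipliers and derivatives suggests that a sufficiently good propagation rule could deliver SHAP values in a few passes. We have shown that no rule can guarantee this. In the worst case, compositional methods need the same cost as sampling, and the simulation theorem behind this fact applies equally to other explanations of a model's input-output behavior.

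A guarantee for a fast propagation method must therefore assume something about the weights, such as smoothness or randomness. Two questions remain open here: whether Theorem 2 holds for polynomial-size networks cut into only two components, and whether the full factor $M/\varepsilon^2$ is necessary for unrestricted algorithms.

# Supplementary Material

Logarithms are to base 2.

## A Proof of Theorem 1

### A.1 Storing a circuit in tables

Fix an integer $\lambda\ge\log S$, and put $R=2^\lambda$ and $s=S\lambda$. A *word* is a string of $\lambda$ bits.

Alongside the circuit, take a balanced binary tree whose leaves are the $M$ input nodes. A *value* of a circuit node is a bit, and a value of an internal tree node is a word. The two children of a gate or internal tree node $v$ are $v_0$ and $v_1$. Gate $v$ computes the function $g_v$, and $o$ is the output node.

Choose the following independently.

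- For each internal tree node $v$, a uniformly random function $H_v$ from pairs of values of $v_0,v_1$ to words.
- For each word $t$, node $v$ and value $a$ of $v$, a *key* $\kappa_t(v,a)$. Keys are uniform words, conditioned only on $\kappa_t(v,0)\ne\kappa_t(v,1)$ at circuit nodes.
- For each word $t$ and bit $a$, a uniform string $\rho_t(a)\in\{0,1\}^s$ of parity $a$.

These determine the tables below. An entry whose condition fails is $\bot$.

| Entry | Content | Condition |
|---|---|---|
| $\mathrm{hash}_v(a,a')$ | $H_v(a,a')$ | none |
| $\mathrm{start}(t)$ | $\kappa_t(\mathrm{root},t)$ | none |
| $\mathrm{open}_v(t,a,a',y)$ | $\kappa_t(v_0,a),\ \kappa_t(v_1,a')$ | $y=\kappa_t(v,H_v(a,a'))$ |
| $\mathrm{gate}_v(t,y,y')$ | $\kappa_t(v,g_v(a,a'))$ | $y=\kappa_t(v_0,a)$ and $y'=\kappa_t(v_1,a')$ for some $a,a'$ |
| $\mathrm{out}_j(t,y)$, $j\le s$ | $\rho_t(a)_j$ | $y=\kappa_t(o,a)$ for some $a$ |

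Let $z\in\{0,1\}^N$ list all entries in a fixed-length encoding. Then $sR^2\le N=O(sR^4)$.

To evaluate $f(x)$, give the leaves the values $x_i$ and apply the hash tables upward, obtaining a root value $t$. Apply start and then the open tables downward, obtaining the key $\kappa_t(i,x_i)$ of each input $i$. The gate tables then give $\kappa_t(o,f(x))$. Finally, take the parity of the $s$ out entries.

This procedure is always correct. It reads $O(s)$ bits of $z$ in $O(d+\log M)$ rounds, and it depends only on the wiring.

**Lemma 1.** *An algorithm that reads at most $Q$ entries can be simulated, within total variation distance $(Q^2+8Q)/R$, by an algorithm that knows only the wiring and evaluates $f$ at most $Q/s$ times.*

*Proof.* Call the key with index $(t,v,a)$ *released* once an entry has returned it. Consider a modified experiment in which a condition counts as satisfied only if the keys that it matches have already been released.

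In the modified experiment, the history is determined by the hash functions, the strings $\rho$, the released keys and the algorithm's random bits. Given these, each unreleased key is uniform on at least $R-1$ words. An entry compares its arguments with at most four keys. The two experiments therefore differ with probability at most $4Q/(R-1)\le8Q/R$.

Each read in the modified experiment evaluates at most one hash function at one point, and each new hash value is uniform. So, except with probability $Q^2/R$, no $H_v$ takes the same value at two distinct evaluated points. Suppose no such collision has occurred.

We claim that for every $t$ and $v$, at most one key $\kappa_t(v,\cdot)$ has been released. This holds at the root. If only $\kappa_t(v,a'')$ is released at a tree node $v$, then a successful open entry must have $H_v(a,a')=a''$, which determines $(a,a')$. The claim follows down to the leaves.

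It then follows for the gates, by induction through the circuit. The same induction shows that if a key of a gate has been released under $t$, then every input feeding that gate has been opened under $t$, and the key belongs to the gate's value on the opened bits.

The simulator samples hash values as they are needed and stops at a collision. For each pair $(t,v)$ it stores at most one key, drawn uniformly when first released. It knows the associated value at tree nodes, including leaves, and does not need the value at gates. This suffices to decide every modified condition.

For each $t$, the simulator answers the first $s-1$ distinct successful out entries with independent uniform bits. At the last one, it evaluates $f$ on the bits opened under $t$, setting unopened bits to zero, and chooses the answer that gives the correct parity. Until a collision occurs, this reproduces the modified experiment exactly. Each evaluation is charged to $s$ distinct reads. ∎

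### A.2 Splitting the tables between layers

Let $C_0$ be a sufficiently large absolute constant. For $z\in\{0,1\}^N$, let $\mu_z$ be the uniform distribution on pairs $X,Y\in(\{0,1\}^b)^N$ with $\langle X_j,Y_j\rangle=z_j\pmod 2$ for all $j$.

The next lemma is a form of randomized lifting [7, 9]. We include a proof, based on the partition of [9], because it is short when $b$ is much larger than $N$.

**Lemma 2.** *Let $b\ge C_0N$. Suppose Alice holds $X$, Bob holds $Y$, and they exchange at most $T$ bits using shared randomness. There is a randomized algorithm that reads at most $30T/b+11$ bits of $z$ and, for every $z$, samples the shared randomness and the transcript under $\mu_z$ within total variation distance $2^{-b/40}$.*

*Proof.* Fix the shared randomness and pad the protocol to exactly $T$ bits. We may assume $T\le Nb$, since otherwise we can read all of $z$.

Call a set $\mathcal X$ *$\beta$-dense off $I$* if, for uniform $X\in\mathcal X$, we have $\Pr[X_J=\alpha]\le2^{-\beta b|J|}$ for all $\alpha$ and all $J$ disjoint from $I$.

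*A refined protocol.* The inputs consistent with the conversation so far form a rectangle $\mathcal X\times\mathcal Y$. We maintain index sets $I_A$ and $I_B$, initially empty, on which $X$ and $Y$ respectively are fixed.

After each original bit sent by Alice, partition $\mathcal X$ as follows. Let $\mathcal X'$ be the set of elements not yet assigned. Choose a maximal set $J$, disjoint from $I_A$ and possibly empty, for which some event $X_J=\alpha$ has probability at least $2^{-0.9b|J|}$ in $\mathcal X'$. The elements of $\mathcal X'$ in this event form the next part. By maximality, that part is $0.9$-dense off $I_A\cup J$.

Alice announces her part. Bob then *discloses* the bits $Z_j=\langle\alpha_j,Y_j\rangle$ for those $j\in J$ not disclosed before, and $J$ is added to $I_A$. After an original bit sent by Bob, the roles are reversed. Write $I$ for the set of disclosed indices.

*Good runs.* Run the refined protocol on uniform, independent $X$ and $Y$. Let $p_\tau$ be the conditional probability of the $\tau$-th original bit. Let $r_\tau$ be the ratio $|\mathcal X'|/|\mathcal X|$, or its analogue for Bob, at the time the announced part was formed. Put $\zeta=2^{-b/20}$. A run is *good* if:

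- (a) every $p_\tau\ge\zeta$;
- (b) $\prod_\tau p_\tau r_\tau\ge2^{-3T-b}$;
- (c) immediately after each announcement of a part, and at the end, every value of the undisclosed bits of $Z$ has conditional probability within a factor $1\pm\zeta$ of uniform.

Condition (a) fails with probability at most $T\zeta$.

For (b), the conditional expectation of $p_\tau^{-1/2}$ is at most $\sqrt2$, and that of $r_\tau^{-1/2}$ is at most $\int_0^1u^{-1/2}du=2$. By Markov's inequality, (b) fails with probability at most $2^{-b/2}$.

For (c), suppose that (a) and (c) have held so far. The conditional probabilities of all disclosures so far multiply to at least $2^{-2N}\ge\zeta$. Just after an original bit, each party's set has therefore shrunk by a factor of at most $2^{b/10}$ since it was last $0.9$-dense. Both sets are thus $0.8$-dense off $I$. For nonempty $J$ disjoint from $I$, Parseval's identity gives

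$$
\mathbb E_X\Big(\mathbb E_Y(-1)^{\langle X_J,Y_J\rangle}\Big)^2\le2^{-0.8b|J|}\cdot2^{b|J|}\cdot2^{-0.8b|J|}\le2^{-0.6b},
$$

and the same holds with $X$ and $Y$ exchanged.

Consider the sum, over these $J$, of the absolute conditional bias of the parity of $Z_J$ after the next announcement. Its expectation is at most $2^{N-0.3b}$, so it exceeds $\zeta$ with probability at most $2^{N-b/4}$. When it does not, Fourier inversion gives (c). At the end of the run both sets are again $0.8$-dense off $I$, and (c) follows directly.

Since $T\le Nb$ and $C_0$ is large, a run is bad with probability at most $2^{-b/30}$.

*Good runs disclose few bits.* The quantity

$$
b(N-|I_A|)-\log|\mathcal X|+b(N-|I_B|)-\log|\mathcal Y|
$$

starts at zero and is never negative. An original bit increases it by $\log(1/p_\tau)$. An announcement increases it by at most $\log(1/r_\tau)-0.1b|J|$. On a good run, the disclosures add at most $2N$ in total. Hence $0.1b|I|\le3T+b+2N$, which gives $|I|\le30T/b+11$.

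*The simulator.* Sample original bits and announcements with their conditional probabilities under uniform inputs. Answer each disclosure by reading $z$. Stop if this answer is impossible or the bound on reads would be exceeded.

Let $\omega$ be a good run consistent with $z$, with probability $P(\omega)$ under uniform inputs. There are at most $N$ nonempty disclosures. By (c), the simulator produces $\omega$ with probability at least $P(\omega)2^{|I|}(1+\zeta)^{-N}$.

Also $\Pr[Z=z]\ge(1-\zeta)2^{-N}$. By Bayes' rule and (c), the probability of $\omega$ under $\mu_z$ is at most $P(\omega)2^{|I|}(1+\zeta)/(1-\zeta)$. Bad runs have probability at most $2^{N+1-b/30}$ under $\mu_z$. The total variation distance is therefore at most

$$
(N+2)\zeta+2^{N+1-b/30}\le2^{-b/40}.\qquad∎
$$

### A.3 Building the network

Let $b$ be the power of two in $[C_0N,2C_0N)$. Draw the tables $z$ as in A.1, and then draw $(X,Y)$ from $\mu_z$. We implement the evaluation procedure of A.1 with binary ReLU neurons.

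The indicator that some bits equal a given pattern is $\max(1-\text{Hamming distance},0)$, which is one neuron. A two-input gate therefore takes two layers and $O(1)$ neurons. One bit of $z$ is read as follows.

1. A layer of at most $N$ neurons converts the arguments of the entry into indicators $e_j$ of its position in $z$.
2. The next layer computes the $b$ bits $u=\sum_je_jX_j$ and copies $e$.
3. The next layer computes $\max(u+\sum_je_jY_j-1,0)$, the coordinatewise product of the selected $X_j$ and $Y_j$.
4. A tree of XOR gates, with $O(b)$ neurons and $O(\log b)$ layers, returns $z_j$.

Reads in the same round are performed side by side, and all other signals are copied forward. Since $\log b=O(\lambda)$, there are $O(\lambda(d+\lambda))$ layers. The $O(s)$ reads use $O(sb)$ neurons. Copying $O(s)$ signals through all layers fits within the same bound, because $b\ge sR^2$. Thus $\nu=O(sb)$, with an absolute constant. This network is $\mathcal N_f$, and it always computes $f$.

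Only the layers of step 2 depend on $X$, and only those of step 3 depend on $Y$. All other layers, including the first, depend only on the wiring. A compositional method of cost $k$ is therefore a protocol between Alice and Bob with $O(ksb)$ bits. Its output is a function of the transcript and the shared randomness.

By Lemma 2, this output can be simulated by reading $Q\le c_1ks$ bits of $z$, for an absolute constant $c_1$. By Lemma 1, it can then be simulated with at most $c_1k$ evaluations of $f$. The total error is at most

$$
2^{-b/40}+(Q^2+8Q)2^{-\lambda},\qquad\text{where }Q\le c_1KS\lambda.
$$

This is at most $\delta$ when $\lambda=\lceil C_1\Lambda\rceil$ for a large constant $C_1$. With this choice, $\nu=(SK/\delta)^{O(1)}$. ∎

## B Proof of Theorem 2

The upper bound follows from Sections 2.4 and 4.1. For the lower bound we apply a standard information argument to a family of small circuits. Taking $\varepsilon_0$ small forces $M$ to be large.

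**The family.** Let $m=\lfloor M/2\rfloor$ and $K=M/\varepsilon^2$. Let $\gamma\le1/2$ be the power of two in $[64\varepsilon,128\varepsilon)$. Draw $w\in\{\pm1\}^m$ uniformly and set

$$
T_w(x)=\sum_{i\le m}w_i(x_{2i-1}-x_{2i}).
$$

Identify masks with the field $\mathbb F_{2^M}$, and draw a uniform polynomial of degree at most $\lceil c_1K\rceil$. Let $U(x)\in[0,1)$ have as its binary digits the first $\log(1/\gamma)$ bits of the polynomial's value at $x$. Any $\lceil c_1K\rceil+1$ of the numbers $U(x)$ are independent and uniform on the multiples of $\gamma$. Define

$$
f(x)=\mathbf 1\big[M/4\le|x|\le3M/4\big]\cdot\mathbf 1\big[U(x)<\tfrac12+\gamma\operatorname{sgn}T_w(x)\big].
$$

Using balanced trees for sums and products, these functions have circuits of size $(M/\varepsilon)^{O(1)}$ and depth $O(\log^2(M/\varepsilon))$. The circuits share one wiring, since $w$ and the coefficients enter through gates that compute constants.

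**The SHAP vector reveals $w$.** Let $\bar f=\mathbb E[f\mid w]$. For any function $h$, Equation 1 gives

$$
\phi_i(h)-\phi_j(h)=\sum_{\ell=1}^{M-1}\frac{M}{\ell(M-\ell)}\,\mathbb E_{|x|=\ell}\big[(x_i-x_j)h(x)\big].
$$

By symmetry among the pairs, $\phi_{2i-1}(\bar f)-\phi_{2i}(\bar f)=\gamma\theta w_i$, where

$$
m\theta=\sum_{M/4\le\ell\le3M/4}\frac{M}{\ell(M-\ell)}\,\mathbb E_{|x|=\ell}|T_w(x)|.
$$

At each of these levels, the number $n$ of pairs with unequal bits has mean at least $3m/8$. Given which pairs they are, $T_w$ is a sum of $n$ independent signs. Khintchine's inequality gives

$$
\mathbb E|T_w|\ge\mathbb E\sqrt{n/2}\ge\mathbb E[n]/\sqrt{2m}\ge\sqrt m/4.
$$

There are at least $M/4$ levels, each with coefficient at least $4/M$. Hence $\theta\ge1/(4\sqrt m)$.

The same levels satisfy $\binom M\ell\ge2^{M/4}$. Pairwise independence and Equation 2 then give

$$
\mathbb E\|\phi(f)-\phi(\bar f)\|_2^2\le8\cdot2^{-M/4}.
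$$

Since $\varepsilon\ge2^{-M/10}$, this distance exceeds $\varepsilon$ with probability at most $8\cdot2^{-M/20}\le1/20$.

Suppose $\|\hat\phi-\phi(\bar f)\|_2\le2\varepsilon$, and guess $w_i$ by the sign of $\hat\phi_{2i-1}-\hat\phi_{2i}$. Each wrong guess contributes at least $(\gamma\theta)^2/2\ge\gamma^2/(32m)$ to the squared error. So at most $128m\varepsilon^2/\gamma^2\le m/32$ guesses are wrong.

**Few evaluations do not reveal $w$.** Take a compositional method of cost $k$ with Euclidean error $\varepsilon$. We may assume $1\le k\le K$. Apply Theorem 1 with $\delta=1/20$. The networks $\mathcal N_f$ lie in the stated class when $C$ is large.

We obtain a single algorithm that makes at most $c_1k$ evaluations and, with probability at least $2/3-1/10>1/2$, recovers all but $m/32$ signs of $w$. A Hamming ball of radius $m/32$ has at most $2^{m/4}$ points. By Fano's inequality, the answers carry at least $3m/8-1$ bits of information about $w$.

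On the other hand, given $w$ and the earlier answers, a new evaluation is either known in advance or a coin with mean within $\gamma$ of $1/2$. The relative entropy of such a coin from a fair coin is at most $6\gamma^2$ bits. The chain rule gives $6\gamma^2c_1k\ge3m/8-1$, and so $k=\Omega(M/\varepsilon^2)$. ∎

For the variant with windows of $t$ layers, insert $t$ copying layers before each layer of $\mathcal N_f$. No window then depends on both $X$ and $Y$, and the first window, which produces the output, depends on neither. The number of neurons grows by a factor $O(t)$, and the proof is otherwise unchanged.

## C Proof of Theorem 3

Let $m=\lfloor M/2\rfloor$. For $z\in\{0,1\}^m$, put $z_i=0$ when $i>m$, and define the monotone function

$$
f_z(x)=\begin{cases}0&|x|=0,\\ z_i&\text{only feature }i\text{ is present},\\ 1&|x|\ge2.\end{cases}
$$

When features are added in random order, the first one switches the output on if its bit is 1, and otherwise the second one does. Therefore

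$$
\phi_i(f_z)=\frac{z_i}{M}+\frac{\sum_{j\ne i}(1-z_j)}{M(M-1)},\qquad\text{so}\qquad z_i=(M-1)(\phi_i-\phi_{i+m})\quad(i\le m).
$$

Given an estimate $\hat\phi$, decode $z_i$ by rounding the last expression. A wrong bit requires $\ell_1$ error at least $1/(2(M-1))$ on its pair of coordinates. Thus

$$
\|\hat\phi-\phi(f_z)\|_1\le\varepsilon\quad\Longrightarrow\quad\text{at most }4\varepsilon m\text{ decoded bits are wrong.}\tag{3}
$$

The first layer of our network computes $e_0=\max(1-|x|,0)$ and $e_i=\max(x_i-\sum_{j\ne i}x_j,0)$. These are the indicators of the empty mask and of the single-feature masks. Feed $e_1,\dots,e_m$ into steps 2–4 of A.3, with $N=m$, $b=\Theta(M)$ and $(X,Y)\sim\mu_z$. Add $1-\sum_{i=0}^Me_i$ to the result. This binary network computes $f_z$ with $O(M)$ neurons and $O(\log M)$ layers.

Let $z$ be uniform. By Lemma 2 and (3), a method of cost $k$ and $\ell_1$ error $1/50$ gives an algorithm that reads $O(k+1)$ bits of $z$ and, with probability above $1/2$, makes at most $0.08m$ mistakes. If it reads at most $m/2$ bits, then at least $m/2$ bits remain independent and uniform, and this event has probability $e^{-\Omega(m)}$. Hence $k=\Omega(M)$. ∎

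## D Proof of Theorem 4

We use the following consequence of randomized SETH [19]. For no $\eta'>0$ is there a bounded-error algorithm with running time $O(m^{2-\eta'})$ that decides, given $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\in\{0,1\}^D$ with $D=\lceil\log^2m\rceil$, whether some $\alpha_i$ and $\beta_j$ have disjoint supports.

Suppose the algorithm in Theorem 4 exists, where we may take $\eta<1$. Choose a prime $p\in(m,2m]$ and define, over $\mathbb F_p$,

$$
P(u)=\sum_{j\le m}\ \prod_{l:\,\beta_{jl}=1}(1-u_l).
$$

This polynomial has degree at most $D$, and $P(\alpha_i)$ counts the $\beta_j$ disjoint from $\alpha_i$. It suffices to compute every $P(\alpha_i)$. We do this in three steps.

**Step 1: most bits of a batch.** For $r\in\{0,1\}^{\lceil\log p\rceil}$, let $G(u,r)$ be the inner product modulo 2 of $r$ with the binary expansion of $P(u)$. The function $G$ has a Boolean circuit of size $m\operatorname{polylog}m$ and polylogarithmic depth.

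Given pairs $(u_i,r_i)$ for $i\le m$, set $z_i=G(u_i,r_i)$ and $M=2m$. We can build a network for $f_z$ without computing $z$. Use the first layer from Section C, select a pair by forming $\sum_{i\le m}e_i\,(u_i,r_i)$ bit by bit, apply one copy of the circuit for $G$, and add $1-\sum_{i=0}^Me_i$. If no pair is selected, then $r=0$ and $G$ returns 0. Both the size and the construction time are $m\operatorname{polylog}m$.

By (3), one run of the assumed algorithm gives a vector within Hamming distance $0.002m$ of $z$ with probability at least $2/3$. Make a large constant number of runs, and select a result that is within $0.004m$ of more than half of the results. With probability at least $0.996$, it is within $0.006m$ of $z$. If the pairs are randomly permuted beforehand, each individual $z_i$ is then wrong with probability at most $0.01$.

**Step 2: values at random points.** Let $u_1,\dots,u_m$ be independent and uniform. Call $i$ *reliable* if, given these points, Step 1 with independent uniform $r_1,\dots,r_m$ errs at $i$ with probability at most $0.1$. By Markov's inequality, each $i$ is reliable with probability at least $0.9$.

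Run Step 1 once with uniform $r_i$, and once with bit $l$ of every $r_i$ flipped. For reliable $i$, the XOR of the two answers equals bit $l$ of $P(u_i)$ with probability at least $0.8$. Take the majority of $O(\log m)$ repetitions for each $l$. This gives each $P(u_i)$ with probability at least $0.89$.

**Step 3: values at the given points.** Draw independent uniform $v_i\in\mathbb F_p^D$. For each $\tau=1,\dots,10D$, the points $\alpha_i+\tau v_i$ are independent and uniform, so Step 2 applies to them.

Fix $i$. By Markov's inequality, with probability at least $0.67$ no more than a third of its $10D$ values are wrong. Reed–Solomon decoding then recovers the polynomial $\tau\mapsto P(\alpha_i+\tau v_i)$, which has degree at most $D$, and with it $P(\alpha_i)$. Repeating $O(\log m)$ times and taking majorities gives all $m$ values with probability at least $2/3$.

The reduction makes $\operatorname{polylog}m$ calls, each taking time $m^{2-\eta}\operatorname{polylog}m$, and does $m\operatorname{polylog}m$ other work. This contradicts the consequence of SETH stated above. ∎
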